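# The Worst-Case False Discovery Rate of Conformalized Multiple Testing after Mean Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Huo, Peng and Zou proved that the Benjamini–Hochberg (BH) procedure on selective conformal p-values controls the false discovery rate (FDR) when the selection rule is strongly stable. We determine how much of this guarantee survives for their main example outside that class, which selects the test units scoring below the test-set mean. Let the data be i.i.d. from an arbitrary distribution, and consider the event that the selected and unselected groups both have at least $k$ members. With plug-in p-values at level $\alpha$, this event contributes at most $2\alpha\log(1/\alpha)+C(\alpha+k^{-1/2})$ to the FDR, where $C$ is a universal constant. In the worst case over distributions and both sample sizes, the constant $2$ is sharp as $\alpha\to0$, and the order $k^{-1/2}$ is sharp at every level. Without the restriction on group sizes, the worst-case FDR is one. The leave-one-out p-values designed for the mean rule behave worse. With them, BH has worst-case FDR one even when both groups are large, and conditional calibration has worst-case FDR at least $1/e$ at every level. The upper bound rests on an anti-concentration inequality for sums and needs no moment or density assumption.

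## 1 Introduction

Screening with a predictive model often has two steps. An analyst first restricts attention to part of a test set and then decides which of the retained units to report. If the retained part is chosen from the test data, the p-values of the second step must account for that choice.

Suppose that $n$ labeled units and $m\ge2$ test units are drawn i.i.d. from a law $P$. Each unit carries a real selection score $T$, a real nonconformity score $V$ and a response $Y$. It is *null* if $Y$ lies outside a given region $\mathcal A$. The test responses are hidden. For a rejection set $\hat{\mathcal R}$,

$$
\mathrm{FDP}=\frac{|\{j\in\hat{\mathcal R}:Y_j\notin\mathcal A\}|}{1\vee|\hat{\mathcal R}|},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].
$$

Wang et al. [1] apply the selection rule to the labeled units as well, compute conformal p-values from those that pass, and run BH [2]. They prove $\mathrm{FDR}\le\alpha$ for strongly stable rules, such as top-$K$ selection. They then consider the *mean rule*

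$$
\hat{\mathcal S}=\{j\le m:T_j<\tau\},\qquad \tau=\frac1m\sum_{j=1}^mT_j .
$$

For this rule they propose leave-one-out "adaptive" p-values, and they state a finite-sample guarantee when these are combined with conditional calibration [8]. They leave two questions open. Does BH on the adaptive p-values control the FDR (their Section 3.3)? Does the simpler plug-in procedure remain valid (their Appendix D)?

Both answers are negative, but the failures are very different. The plug-in procedure has a distribution-free guarantee once both groups are large, and we find its sharp form. The adaptive procedure has no such guarantee.

### 1.1 Our contributions

Write $K=|\hat{\mathcal S}|$ and $E_k=\{k\le K\le m-k\}$.

- First, we prove that the plug-in procedure satisfies
$$\mathbb E[\mathrm{FDP}\,\mathbb 1_{E_k}]\le2\alpha\log(1/\alpha)+C(\alpha+k^{-1/2})$$
for all $P$, $n$ and $m$ (Theorem 3.1). This holds although a single observation can move the threshold arbitrarily far.
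- Second, we construct matching examples (Theorem 3.2). As $\alpha\to0$ with $k\gg\alpha^{-2}$, the worst case over $P,n,m$ is $(2+o(1))\alpha\log(1/\alpha)$ in general and $(2+o(1))\alpha$ under the global null. The term $k^{-1/2}$ is necessary at every level.
- Third, we show that no multiplicity correction depending on $K$ alone makes the adaptive p-values safe, even on $E_k$. We also show that the guarantee stated in [1] for the mean rule does not hold (Theorem 3.4).

### 1.2 Connections to existing works

**Selective conformal inference.** Conformal p-values support FDR control without selection [4]. Calibrating on labeled units that pass the selection rule goes back to Bao et al. [5], whose exact guarantees cover exchangeable thresholds and certain rank-based ones. Gazin et al. [6] give FDR guarantees for a related procedure, InfoSCOP. The mean rule satisfies neither the assumptions of these results nor strong stability. Jin and Ren [7] build different reference sets that are valid under general rules. They also show that coverage conditional on selection need not control the false coverage rate, and Theorem 3.4 is a phenomenon of the same kind. We know of no earlier distribution-free FDR bound for the plug-in procedure under the mean rule.

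**Multiple testing under dependence.** The harmonic bound [3] requires valid p-values, which the plug-in p-values need not be. Su [9] bounds the FDR through the null p-values alone and obtains $\alpha+\alpha\log(1/\alpha)$ when these are positively dependent. We borrow his reduction, and his idea of placing non-nulls so that the smallest null p-value is just rejected. In our model the non-nulls are i.i.d. and cannot observe that p-value, so the information has to pass through the sample mean. Worst-case analyses of other dependence structures include Lim [10] on weighted conformal p-values, where non-nulls near a BH threshold also act as a switch, and Li and Zhang [11] on conditionally independent p-values.

**Anti-concentration.** Our main tool is Kesten's inequality [12]; see also [13]. It gives small-ball probabilities of order $r^{-3/2}$ for sums of $r$ well-spread summands, the order familiar from the Erdős–Moser problem [14]. The proof depends on this order being summable in $r$.

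## 2 Methodology

### 2.1 Recap: two p-values after mean selection

Let $N(t,v)$ be the number of null labeled units with $T<t$ and $V\le v$. The *plug-in* p-value of a selected unit is

$$
p_j=\frac{1+N(\tau,V_j)}{1+N(\tau,\infty)}.\tag{1}
$$

The *adaptive* p-value $p_j^{\rm adapt}$ of [1] replaces the condition $T<\tau$ by $T\le\tau_j$, where $\tau_j$ is the mean of the other $m-1$ test scores.

A set $\hat{\mathcal R}\subseteq\hat{\mathcal S}$ is *self-consistent* at level $\alpha$ if $p_j\le\alpha|\hat{\mathcal R}|/K$ for all $j\in\hat{\mathcal R}$ [15]. BH returns the largest such set. Algorithm 1 of [1] is printed with $m$ in place of $K$, but its analysis uses $K$, as we do.

### 2.2 The worst-case error

For BH on the p-values (1), define

$$
\Gamma(\alpha,k)=\sup_{n,m,P}\mathbb E[\mathrm{FDP}\,\mathbb 1_{E_k}].
$$

Let $\Gamma_0(\alpha,k)$ be the same supremum under the global null, meaning that every unit is null almost surely. The event $E_k$ is observable, so $\Gamma$ is also the worst-case FDR of the procedure that reports nothing when $E_k$ fails.

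Throughout, $C$ denotes a universal constant that may change from line to line, and

$$
\delta_k(u)=u^{2/3}k^{-1/6}+k^{-1/2}\le u+2k^{-1/2}.
$$

## 3 Theoretical guarantee

**Theorem 3.1.** *Suppose the data are i.i.d. and selection follows the mean rule. For all $P,n,m$, all $k\ge1$, $\alpha\in(0,1)$ and $y\in(0,1]$, every self-consistent rejection set for the p-values (1) satisfies*

$$
\Pr(\mathrm{FDP}\ge y,\ E_k)\le 2(1+\alpha^{1/4})\frac\alpha y+C\Big(\frac\alpha y\Big)^2+C\delta_k\Big(\frac\alpha y\Big).\tag{2}
$$

*Consequently,*

$$
\mathbb E[\mathrm{FDP}\,\mathbb 1_{E_k}]\le2\alpha\log(1/\alpha)+C(\alpha+k^{-1/2}).\tag{3}
$$

The theorem does not extend to general thresholds. For example, take $m$ odd, $T$ continuous, $V=-T$ and every unit null, and retain the test and labeled units with $T$ at most the test median. The median unit then has the smallest possible p-value, and the FDR tends to one as $n\to\infty$.

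The idea of the proof is as follows. Call a null unit *active* at threshold $t$ if it is selected at $t$ and its population p-value is small. As $t$ increases, a unit is active during one interval, whose length we call its *lifetime*.

Units in the extreme lower tail of $T$ can be compared with a fixed threshold. They account for one half of the leading term in (2). Removing any other active unit moves the mean by about $1/m$ of that unit's lifetime at most. It therefore stays active under the leave-one-out mean, unless $\tau$ lies near an end of its interval. Such units account for the other half.

It remains to bound the number of units for which $\tau$ is near an endpoint. Few units can be active at once, so long-lived units must have well-separated scores. Their presence in the sample then spreads out the distribution of the mean, which makes endpoint coincidences rare.

### 3.1 Sharpness of the bound

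**Theorem 3.2.** *The following lower bounds hold.*

*(i) As $\alpha\to0$, $\ \inf_{k\ge1}\Gamma(\alpha,k)\ge(2-o(1))\,\alpha\log(1/\alpha)$.*

*(ii) For all $\alpha$ and $k$, $\ \Gamma_0(\alpha,k)\ge1/(2e\sqrt k)$.*

*(iii) For all $\alpha$ and $k$, $\ \Gamma_0(\alpha,k)\ge2\alpha-\frac52\alpha^2$.*

Together, the two theorems give

$$
\Gamma(\alpha,k)\asymp\alpha\log(1/\alpha)+k^{-1/2}
$$

uniformly over $k$ and all sufficiently small $\alpha$. If $\alpha\to0$ and $k\alpha^2\to\infty$, they give

$$
\Gamma(\alpha,k)\sim2\alpha\log(1/\alpha),\qquad \Gamma_0(\alpha,k)\sim2\alpha,
$$

where the last upper bound is (2) with $y=1$. The leading term of $\Gamma$ is twice Su's bound for valid, positively dependent null p-values.

The next result shows that the restriction to $E_k$ cannot be dropped, and that a stronger balance condition does not remove the logarithm.

**Proposition 3.3.** *Consider BH on the p-values (1).*

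*(i) For every $m\ge2$ and $\alpha\in(0,1)$, the supremum of the FDR over $n$ and over global null laws is one.*

*(ii) As $\alpha\to0$,*
$$\liminf_{m\to\infty}\ \sup_{n,P}\ \mathbb E[\mathrm{FDP}\,\mathbb 1_{E_{\lfloor m/3\rfloor}}]\ge(1-o(1))\,\alpha\log(1/\alpha).$$

### 3.2 Adaptive p-values

Theorem B.1 of [1] concerns *weakly stable* rules, for which removing a selected unit leaves all other selection decisions unchanged. The mean rule is presented there as an example, but it is not weakly stable. With scores $(0,3,4)$ it selects only the first unit, and once that unit is removed it selects the second. The consequences go beyond a gap in the proof.

**Theorem 3.4.** *Suppose selection follows the mean rule.*

*(i) For every function $\varphi:\{1,2,\dots\}\to(0,1]$, every $k$ and every $\varepsilon>0$, there are $n$, $m$ and a global null law such that*
$$
\Pr\Big(E_k,\ \min_{j\in\hat{\mathcal S}}p^{\rm adapt}_j\le\varphi(K)\Big)\ge1-\varepsilon .
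$$

*(ii) There are global null laws with $n=m\to\infty$ under which the conditional calibration procedure of [1, Appendix B] has $\liminf\mathrm{FDR}\ge1/e$ at every level $\alpha$.*

By (i), any procedure that makes a rejection whenever some adaptive p-value is at most $\varphi(K)$ has worst-case FDR one. This includes Bonferroni, BH and Benjamini–Yekutieli at any level. Each adaptive p-value is valid given that its own unit is selected. However, that unit can shrink $K$ by an arbitrarily large factor, so a correction based on $K$ undercounts the multiplicity.

## 4 Worked examples

Our constructions share a convention. An atom has *intensity* $\beta$ if its probability is $\beta/m$. The probability not assigned to such atoms goes to a null *bulk*. We first let $n\to\infty$, so that

$$
p_j\to\frac{\text{null intensity of }\{T<\tau,\ V\le V_j\}}{\Lambda},\qquad \Lambda=\text{null intensity of }\{T<\tau\}.
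$$

We then let $m\to\infty$. The test counts of finitely many atoms with fixed intensities converge in total variation to independent Poisson variables. Every comparison with a rejection threshold below is strict, so it also holds for large finite $m$ and $n$.

### 4.1 A factor of two with balanced groups

Let every unit be null. Place atoms of intensity $u<\alpha$ at $(T,V)=(-1,1)$ and $(-2m,2)$. Split the bulk equally between $(-3,3)$ and $(3,3)$. Consider two disjoint events.

- The second atom is absent from the test set and the first is present. Then $\tau\to0$ in probability, and units at the first atom have p-value $u/\Lambda$.
- The second atom occurs exactly once. Then $\tau\to-2$, which removes the first atom from the calibration set. The unit at the second atom has p-value $u/\Lambda$.

In both cases $K\sim\Lambda\sim m/2$, so BH makes a rejection. Letting $u\uparrow\alpha$, the total probability tends to

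$$
e^{-\alpha}(1-e^{-\alpha}+\alpha)\ge2\alpha-\tfrac52\alpha^2 .
$$

This proves Theorem 3.2(iii). At $\alpha=0.1$ the left side exceeds $0.176$.

### 4.2 One outlier defeats conditional calibration

Here we take $n=m$. Let every unit be null and set $V=T$. With probability $1/m$ draw $T$ uniformly from $(-m-1,-m)$, and otherwise draw it uniformly from $(0,1)$.

With probability at least $1/e$, the test set contains exactly one outlier $j$. Then $\tau<0$ and $\hat{\mathcal S}=\{j\}$, whereas $\tau_j\to1/2$ in probability. The adaptive calibration set has about $m/2$ members, of which $O_P(1)$ are outliers. Hence $p_j^{\rm adapt}=O_P(1/m)$.

When $K=1$, the procedure of [1, Appendix B] rejects exactly when $p_j^{\rm adapt}\le\alpha$, and no pruning takes place. This proves Theorem 3.4(ii).

## 5 Limitations and discussions

The constant $C$ is not explicit, so (3) describes the size of the error but does not supply a numerical level correction. Except in Section 4.2, our examples use $n\gg m$, and the worst case at a fixed ratio $n/m$ may be smaller. The laws in our examples depend on $m$, so they do not conflict with the simulations of [1].

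The example attaining $2\alpha\log(1/\alpha)$ selects a small fraction of the test set. When both groups must contain a third of the units, we locate the leading constant only between $1$ and $2$. We do not treat estimated null proportions, and we make no claim about rules that are in fact weakly stable.

## A Technical proofs

### A.1 Notation

For the upper bound we may assume that $V$ has no atoms. Indeed, replacing $V$ by its randomized probability integral transform can only decrease the p-values (1), so a self-consistent set remains self-consistent.

Write $z$ for a unit and $T,V$ for its scores. Let $\Pi=mP$, and let $\nu$ be the restriction of $\Pi$ to null units. Put

$$
G(t)=P(T<t),\qquad F(t,v)=\nu(T<t,\ V\le v),
$$
$$
A_u(t)=\{z\text{ null}:T<t,\ F(t,V)\le u\}.
$$

Let $D(u)$ be the number of test units in $A_u(\tau)$.

For $0<\kappa<m$, define the *cut points*

$$a=\sup\{t:\Pi(T<t)\le\kappa\},\qquad b=\inf\{t:\Pi(T>t)\le\kappa\}.$$

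They satisfy

$$
\Pi(T<a)\le\kappa\le\Pi(T\le a),\qquad \Pi(T>b)\le\kappa\le\Pi(T\ge b).\tag{4}
$$

A unit is *inner* if it is null and $a\le T<b$. Fix $u>0$. Since $F(\cdot,v)$ is nondecreasing and left-continuous, each inner unit has a *lifetime* $\ell=\ell(z)\in[0,b-T]$ such that

$$
\{t\le b:z\in A_u(t)\}=(T,T+\ell].
$$

Finally, let $Q(\xi;\lambda)=\sup_x\Pr(x\le\xi\le x+\lambda)$ and $Q_*(\lambda)=Q(T_1+\dots+T_{m-1};\lambda)$. We write $(x)_q=x(x-1)\cdots(x-q+1)$.

### A.2 Auxiliary lemmas

The first lemma is the usual validity of ranks.

**Lemma A.1.** *Let $\mu$ be a finite measure. Order the points by a measurable map into $\mathbb R$, or into $\mathbb R^2$ with the lexicographic order. Let $y(z)$ be the measure of the set of points that precede or tie with $z$. Then $\mu(y\le x)\le x$ for $x\ge0$, and $\int f(y)\,d\mu\le\int_0^\infty f(x)\,dx$ for every nonincreasing $f\ge0$.*

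*Proof.* The set $\{y\le x\}$ is an increasing countable union of initial segments, each of measure at most $x$. The second claim follows by integrating over the level sets of $f$. ∎

In particular, $\nu(A_u(t))\le u$ for every $t$.

**Lemma A.2** (Kesten [12], i.i.d. case)**.** *If $\xi_1,\dots,\xi_r$ are i.i.d., $\lambda>0$ and $Q(\xi_1;\lambda)<1$, then*

$$
Q(\xi_1+\dots+\xi_r;\lambda)\le\frac{C\,Q(\xi_1;\lambda)}{\sqrt{r\,(1-Q(\xi_1;\lambda))}} .
$$

We use this together with $Q(\xi;\lambda)\le2Q(\xi;\lambda/2)$. The next lemma controls the endpoint coincidences.

**Lemma A.3.** *If $0<u\le\kappa<m$, then*

$$
\int_{\{z\text{ inner},\ \ell(z)>0\}}Q_*(\ell(z))\,\nu(dz)\le C\delta_\kappa(u).
$$

*Proof.* Assume $a<b$, since otherwise there are no inner units. Fix $\lambda\in(0,b-a]$. Let $\mathcal L$ be the set of inner units with $\ell\ge\lambda$, and put $L=L(\lambda)=\nu(\mathcal L)$. We claim that

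$$
Q_*(\lambda)\le C\psi(L),\qquad \psi(L)=\min\{\kappa^{-1/2},\,uL^{-3/2}\}+\kappa^{-1/2}e^{-L/4}.\tag{5}
$$

An interval of length $\lambda/2$ misses $(-\infty,a]$ or $[b,\infty)$. By (4), $1-Q(T;\lambda/2)\ge\kappa/m$, so Lemma A.2 gives

$$
Q_*(\lambda)\le C\kappa^{-1/2}.\tag{6}
$$

If $L<2u$, then $uL^{-3/2}\ge(8\kappa)^{-1/2}$, and (5) follows from (6).

Now let $L\ge2u$. Every unit of $\mathcal L$ with $T\in[x,x+\lambda/2]$ belongs to $A_u(x+\lambda)$. Therefore the law of $T$ conditional on $\mathcal L$ has concentration at most $u/L\le1/2$ at scale $\lambda/2$.

Condition on which of the $m-1$ units lie in $\mathcal L$, and let $M\sim\mathrm{Bin}(m-1,L/m)$ be their number. If $M\ge1$, condition also on the remaining units. Lemma A.2 bounds the conditional concentration of the sum at scale $\lambda$ by $Cu/(L\sqrt M)$. Since $\mathbb E[1/(1+M)]\le1/L$, Jensen's inequality shows that the event $\{M\ge1\}$ contributes at most $CuL^{-3/2}$ to $Q_*(\lambda)$.

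The event $\{M=0\}$ has probability at most $e^{-L/2}$. There are two cases.

- If $L>\kappa/2$, this probability is at most $C\kappa^{-1/2}e^{-L/4}$.
- If $L\le\kappa/2$, the law conditional on $\mathcal L^c$ gives probability at least $\kappa/(2m)$ to each of $\{T\le a\}$ and $\{T\ge b\}$. The argument for (6) then bounds the conditional concentration by $C\kappa^{-1/2}$.

In both cases the contribution is at most $C\kappa^{-1/2}e^{-L/4}$. Together with (6), this proves (5).

Apply Lemma A.1 to the inner units in decreasing order of lifetime. The required integral is at most

$$
C\int_0^\infty\psi(L)\,dL=C\big(3u^{2/3}\kappa^{-1/6}+4\kappa^{-1/2}\big).\qquad∎
$$

For the next lemma and Section A.3, let $a_0,b_0$ be the cut points for $\kappa=k/4$.

**Lemma A.4.** *Let $m\ge2k$, let $u>0$, and let $q$ be an integer with $1\le q\le m/2$. There are nonnegative integer random variables $X,X'$ such that $D(u)\le X+X'$ on $\{a_0<\tau\le b_0\}$ and*

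$$
\mathbb E(X)_q\le(\gamma u)^q,\qquad \mathbb EX'\le Cq\,\delta_k(u).
$$

*Here $\gamma=2$ if $u\le k/4$, and $\gamma=4$ otherwise.*

*Proof.* If $u\ge m$, take $X=m$ and $X'=0$. Otherwise use the cut points $a,b$ for $\kappa=\max(k/4,u)$.

**Step 1: a fixed exceptional set.** If $u\le k/4$, put $O=A_u(a)$. If $u>k/4$, put

$$
O=\{T<a\}\cup\{T>b\}\cup\{z\text{ null}:T\le b,\ \nu(T'\le b,\ V'\le V)\le u\},
$$

where the primes mark the variables of integration. By (4) and Lemma A.1, $\Pi(O)\le(\gamma-1)u$.

On $\{a_0<\tau\le b_0\}$, every $z\in A_u(\tau)\setminus O$ is inner and satisfies $\tau\in(T,T+\ell]$. In the first case this follows from the monotonicity of $F$. In the second case $a\le T\le b$, and $\tau>b$ would put $z$ in the third part of $O$.

Let $\rho=2q/m$. Call an inner unit *safe* if

$$
T+\rho\ell<\tau\le T+(1-\rho)\ell .
$$

Let $X$ count the test units that lie in $O$ or are safe. Let $X'$ count the inner test units that satisfy $\tau\in(T,T+\ell]$ but are not safe. Then $D(u)\le X+X'$ on the stated event.

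**Step 2: the unsafe units.** Given one inner test unit $z$, it is counted by $X'$ only if the sum of the other scores falls in one of two fixed intervals of length $m\rho\ell=2q\ell$. This has probability at most $4qQ_*(\ell)$. Lemma A.3 gives $\mathbb EX'\le Cq\delta_\kappa(u)\le Cq\delta_k(u)$.

**Step 3: tuples of safe units.** Fix $1\le i\le q$, and fix $m-i$ test units whose scores sum to $w$. We show that

$$
\nu^{\otimes i}\Big\{(z_1,\dots,z_i):\text{ all are safe at }\tau=\frac{w+T_1+\dots+T_i}{m}\Big\}\le u^i.\tag{7}
$$

Order inner units lexicographically by $(\ell,V)$. Ties have measure zero, so it suffices to bound by $u^i/i!$ the measure of the safe tuples with $z_1\succ\dots\succ z_i$. Write $\ell_c=\ell(z_c)$ and

$$
t_c=\frac{w+T_1+\dots+T_{c-1}}{m-i+c-1},\qquad c=1,\dots,i.
$$

For such a tuple,

$$
(m-i+c-1)(t_c-\tau)=\sum_{c'=c}^i(\tau-T_{c'})\in[0,q\ell_c].
$$

Since $m-i+c-1\ge m/2$, we obtain

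$$
0\le t_c-\tau\le\rho\ell_c.\tag{8}
$$

Define

$$
H_c=\{z\text{ inner}:T+\rho\ell<t_c\le T+\ell,\ z\prec z_{c-1}\},\qquad y_c=\nu\{z\in H_c:z\succeq z_c\},
$$

omitting the order condition in $H_1$. The set $H_c$ depends only on $z_1,\dots,z_{c-1}$. Safety and (8) give $z_c\in H_c$.

The sets whose measures are $y_1,\dots,y_i$ are disjoint. Each is contained in $A_u(\tau)$, because a unit $z\in H_c$ with $z\succeq z_c$ has $\ell\ge\ell_c$, so that

$$
T<t_c-\rho\ell\le\tau\le t_c\le T+\ell .
$$

Hence $y_1+\dots+y_i\le u$.

For fixed $z_1,\dots,z_{c-1}$, any $x$ and any integer $s\ge0$, Lemma A.1 yields

$$
\int_{H_c}\frac{(x-y_c)_+^{s}}{s!}\,\nu(dz_c)\le\frac{x_+^{s+1}}{(s+1)!},
$$

where $x_+^0=\mathbb 1\{x\ge0\}$. Integrating the indicator of $\{\sum_cy_c\le u\}$ over $z_i\in H_i,\dots,z_1\in H_1$, in that order, gives at most $u^i/i!$. This proves (7).

**Step 4: the factorial moment.** We have $\mathbb E(X)_q\le m^q\Pr(\text{units }1,\dots,q\text{ are all counted by }X)$. Specify which of these units lie in $O$, condition on them and on units $q+1,\dots,m$, and apply (7) to the rest. This gives

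$$
\mathbb E(X)_q\le\sum_{i=0}^q\binom qi\Pi(O)^{q-i}u^i\le(\gamma u)^q.\qquad∎
$$

### A.3 Proof of Theorem 3.1

By enlarging $C$, we may assume $k\ge4$ and $\alpha\le1/16$. We may also assume $m\ge2k$, since otherwise $E_k$ is empty.

**Step 1: a good event for the test data.** Let $\varepsilon=k^{-1/4}$ and

$$
\mathcal G=E_k\cap\{a_0<\tau\le b_0\}\cap\{mG(\tau)\le(1+\varepsilon)K\}.
$$

On $E_k$, if $\tau\le a_0$ then at least $k$ test scores lie below $a_0$. If $\tau>b_0$ then at least $k$ lie above $b_0$. By (4) and Chebyshev's inequality, these events have total probability at most $1/k$.

The process $|\{j:T_j<t\}|/(mG(t))$ is a reverse martingale in $t$ with mean one. Its variance is at most $1/k$ wherever $mG(t)\ge k$. If $E_k$ holds and the last condition of $\mathcal G$ fails, the process falls below $1-\varepsilon/2$ somewhere in that range. By Kolmogorov's inequality, this has probability at most $4/(\varepsilon^2k)$. Thus

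$$
\Pr(E_k\setminus\mathcal G)\le5k^{-1/2}.\tag{9}
$$

**Step 2: the population p-values.** List the selected null test units in increasing order of $V$, and put $U_r=F(\tau,V_{(r)})$. Set $U_r=\infty$ if there are fewer than $r$ of them. Then $U_r\le u$ if and only if $D(u)\ge r$.

Lemma A.4 with $q=1$ gives

$$
\Pr(U_1\le u,\ \mathcal G)\le2u+C\delta_k(u).\tag{10}
$$

For $u>k/4$ this inequality is trivial, because $2u>1$.

Let $W=\max_{r\ge2}r/U_r$. If $W\ge x$, then $D(2^{i+1}/x)\ge2^i$ for some $i\ge1$ with $2^i\le m$. Apply Lemma A.4 with $u=2^{i+1}/x$ and $q=i+1$, which is at most $m/2$ because $m\ge8$.

On $\mathcal G$ we must have $X\ge2^{i-1}+1$ or $X'\ge2^{i-1}$. We also have $q\le2^{i-1}+1$, and $(M)_q\ge(M/e)^q$ for integers $M\ge q$. Markov's inequality therefore gives

$$
\Pr\big(D(2^{i+1}/x)\ge2^i,\ \mathcal G\big)\le(16e/x)^{i+1}+C(i+1)2^{-i/3}\delta_k(1/x).
$$

Summing over $i$ for $x\ge32e$, and enlarging $C$ to cover smaller $x$, we get

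$$
\Pr(W\ge x,\ \mathcal G)\le Cx^{-2}+C\delta_k(1/x)\qquad(x>0).\tag{11}
$$

**Step 3: the denominator of the p-values.** Condition on the test data. Then $N=N(\tau,\infty)$ is binomial with mean $\mu\le nG(\tau)$. Put

$$\eta=\alpha^{1/4},\qquad M=\max\{1/\alpha,\ (1+\eta)nG(\tau)\}.$$

Since $\eta M\ge8$, we have $M-1-\mu\ge\eta M/4$. The Chernoff bound $\Pr(N\ge t)\le\exp\{-(t-\mu)^2/(2t)\}$, valid for $t\ge\mu$, yields

$$
\Pr(1+N\ge M\mid\text{test data})\le\exp(-\alpha^{-1/2}/32)\le C\alpha^2.\tag{12}
$$

Any rejection requires $1+N\ge1/\alpha$. So on $\mathcal G$, outside the event in (12), a rejection implies

$$1+N\le(1+\eta)(1+\varepsilon)nK/m.$$

Put $\alpha'=(1+\eta)(1+\varepsilon)\alpha\le4\alpha$. Every rejected unit then satisfies $1+N(\tau,V_j)\le\alpha'|\hat{\mathcal R}|n/m$. If there are $r\ge1$ false rejections, one of them has $V_j\ge V_{(r)}$. As in [9], it follows that

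$$
\mathrm{FDP}\le\max_r\Xi_r,\qquad \Xi_r=\frac{\alpha'n}{m}\cdot\frac{r}{1+N(\tau,V_{(r)})},\tag{13}
$$

where $r$ runs up to the number of selected nulls.

**Step 4: the numerators.** Let $\xi_{(1)}<\dots<\xi_{(n)}$ be uniform order statistics independent of the test data, and put $\xi_{(n+1)}=1$. Given the test data, the counts $N(\tau,V_{(r)})$ have the same joint law as the counts $|\{i\le n:\xi_{(i)}\le U_r/m\}|$. We use this representation to bound the $\Xi_r$.

Let $h=\min\{\lfloor\alpha'n/(my)\rfloor,\ n+1\}$. The event $\Xi_1\ge y$ requires $h\ge1$ and $U_1\le m\xi_{(h)}$. We have $\mathbb E[m\xi_{(h)}]=mh/(n+1)\le\alpha'/y$. By (10) and the concavity of $\delta_k$,

$$
\Pr(\Xi_1\ge y,\ \mathcal G)\le2\alpha'/y+C\delta_k(\alpha'/y).\tag{14}
$$

Next let $\zeta=\max_{i\le n+1}(n+1)\xi_{(i)}/i$. The ratios $\xi_{(i)}/i$ are running averages of exchangeable spacings, so they form a reverse martingale. Doob's inequality gives

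$$\mathbb E\zeta^2\le4(n+1)^2\,\mathbb E\xi_{(1)}^2\le8.$$

With $i=1+N(\tau,V_{(r)})$ we have $U_r/m\le\xi_{(i)}\le\zeta i/(n+1)$. Hence $\Xi_r\le\alpha'\zeta W$ for $r\ge2$. Since $\zeta$ is independent of the test data, (11) gives

$$
\Pr\Big(\max_{r\ge2}\Xi_r\ge y,\ \mathcal G\Big)\le C(\alpha/y)^2+C\delta_k(\alpha/y).\tag{15}
$$

Combine (9) and (12)–(15), and use $2\varepsilon\alpha/y\le k^{-1/2}+(\alpha/y)^2$. This proves (2).

To obtain (3), integrate (2) over $y\in[\alpha,1]$ and use the bound $1$ on $(0,\alpha)$. The remainder is at most $C(\alpha+k^{-1/2})$, because $\alpha^{1/4}\log(1/\alpha)$ is bounded and $\delta_k(\alpha)\le\alpha+2k^{-1/2}$. ∎

### A.4 Proof of Theorem 3.2

Part (iii) was proved in Section 4.1.

**Proof of (i).** We use two families of rare null *signals*, each with non-null *companions*. When the test set contains exactly one signal, the position of $\tau$ identifies it. Heavy atoms with large $V$, called *sites*, then set the null proportion among the selected units so that BH stops just after the signal. Each family contributes $\alpha\log(1/\alpha)$.

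*Parameters.* Fix $\varepsilon\in(0,1/2)$ and let $\alpha$ be small. Put $r_c=\alpha^{-\varepsilon}(1+\varepsilon)^c$, and let $h$ be the largest integer with $\alpha r_h\le\varepsilon$. Then $h=O(\log(1/\alpha))$ and

$$
h\ge(1-\varepsilon-o(1))\,\varepsilon^{-1}\log(1/\alpha).\tag{16}
$$

Let $d=h+1$ and $g(x)=1+\varepsilon(1-x/d)$. Define

$$
u_c=\alpha r_c,\quad f_c=r_cg(c)\quad(1\le c\le h),\qquad \theta_c=1/g(c+\tfrac12)\quad(0\le c\le h),
$$

with $u_0=f_0=0$. The sequences $u_c$ and $f_c$ are increasing, and $0<\theta_c<1$.

Take a large number $B$ and an integer $J$ to be chosen below. Place the bulk at $(T,V)=(0,2d)$ and use the following atoms, for $1\le c\le h$ and $1\le i\le J$.

| Type | $T$ | $V$ | Intensity | Null fraction |
|---|---|---|---|---|
| near signal $c$ | $-cm$ | $c$ | $u_c-u_{c-1}$ | $1$ |
| near companion $c$ | $-dm$ | $c$ | $f_c-f_{c-1}$ | $0$ |
| near site $i$ | $-i-\frac12$ | $h+\frac12$ | $B^{d+J-i}$ | $\theta_{i\bmod d}$ |
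| far signal $c$ | $-2cdm^2$ | $h+c$ | $u_c-u_{c-1}$ | $1$ |
| far companion $c$ | $-2d^2m$ | $h+c$ | $f_c-f_{c-1}$ | $0$ |
| far site $c$ | $-(2c+1)dm$ | $2d$ | $B^{d-c}$ | $\theta_c$ |

We work in the limit described in Section 4, and call the index $c$ of a signal or companion its *level*. Let $I_0$ be the sum of $-T_j/m$ over the test units that are companions or lie at far sites. It is a nonnegative multiple of $d$, and its limiting law does not depend on $J$. Choose $J$ so that $\Pr(I_0+h>J)\le1/B$.

*Concentration.* In either family, the number of companions of level at most $c$ is Poisson with mean $f_c$. Let $\mathcal C$ be the event that, for both families and every $c$, this number and this number plus one both lie in

$$
\big[\,r_c\,g(c+\tfrac14),\ r_c\,g(c-\tfrac14)\,\big].\tag{17}
$$

This interval has center $f_c$ and half-width $\varepsilon r_c/(4d)$. Chebyshev's inequality gives $\Pr(\mathcal C^c)=O(h^3\alpha^\varepsilon)=o(1)$ as $\alpha\to0$. The event $\mathcal C$ is independent of the signal counts.

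The site intensities are distinct powers $B^s$ with $s\ge1$, and they increase with $T$. Except with probability $\sum_{s\ge1}B^{-s/3}$, every site count is within $B^{2s/3}$ of its intensity. We let $B\to\infty$ with $\alpha$ fixed, so we may assume both this and $I_0+h\le J$.

*Position of the threshold.* Suppose that $\mathcal C$ holds and that the test set contains exactly one signal, of level $c$.

- If the signal is near, then $\tau\to-(I_0+c)$. Every atom with $T\le-m$ is selected, and near site $i$ is selected exactly when $i\ge I_0+c$. The highest selected site has null fraction $\theta_c$, because $d$ divides $I_0$.
- If the signal is far, then $\tau=-2cdm+O(1)$. The selected atoms are the far signals, the far companions and the far sites $c'\ge c$. The highest selected site again has null fraction $\theta_c$.

In both cases the highest selected site dominates $K$ and $\Lambda$. Therefore, as $B\to\infty$,

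$$
K\to\infty,\qquad K/\Lambda\to1/\theta_c=g(c+\tfrac12).
$$

The bulk is not selected, so $E_k$ holds for any fixed $k$.

*The rejection set.* In the family of the signal, units of level $c'$ have p-value $u_{c'}/\Lambda$. Every other selected unit has $V$ at least as large as that of the highest selected site. Its p-value is thus $1-o(1)>\alpha$.

Let $M_{c'}$ be the number of test units in the signal's family with level at most $c'$. The BH condition at level $c'$ is $u_{c'}/\Lambda\le\alpha M_{c'}/K$, or equivalently

$$
M_{c'}/r_{c'}\ge K/\Lambda=g(c+\tfrac12)+o(1).
$$

By (17), this holds strictly for $c'=c$, since $M_c/r_c\ge g(c+\frac14)$. It fails strictly for $c'>c$, since then $M_{c'}/r_{c'}\le g(c+\frac34)$. So BH rejects exactly $M_c\le(1+\varepsilon)r_c$ units, one of which is the null signal.

*Summation.* For a given family and level $c$, the probability that this signal occurs once and no other signal occurs is

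$$
e^{-2u_h}(u_c-u_{c-1})\ge e^{-2\varepsilon}\,\frac{\varepsilon}{1+\varepsilon}\,\alpha r_c .
$$

Sum over the $2h$ disjoint events and use (16). For every $k$,

$$
\Gamma(\alpha,k)\ge\Pr(\mathcal C)\,\frac{2h\,e^{-2\varepsilon}\varepsilon\alpha}{(1+\varepsilon)^2}\ge(1-o(1))\,\frac{2(1-\varepsilon)e^{-2\varepsilon}}{(1+\varepsilon)^2}\,\alpha\log(1/\alpha).
$$

The $o(1)$ term does not depend on $k$. Letting $\varepsilon\downarrow0$ proves (i).

**Proof of (ii).** Take $m=2k+1$ and an integer $h>3/\alpha$. Let every unit be null and set $V=-T$. With probability $1/m$, let $T=-(2m)^{-I}$ with $I$ uniform on $\{1,\dots,h\}$. Otherwise let $T=\pm1$ with equal probabilities.

Consider the event that exactly one test unit $j$ is of the first kind, while $k$ of the others equal $1$ and $k$ equal $-1$. Its probability is

$$
\Big(1-\frac1m\Big)^{m-1}\binom{2k}{k}4^{-k}\ge\frac1{2e\sqrt k}.
$$

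On this event $\tau=T_j/m$ and $K=k+1$, so $E_k$ holds. The only atom in $[T_j,\tau)$ is $T_j$, and $G(\tau)\ge1/3$. As $n\to\infty$, the p-value $p_j$ therefore converges to a number at most $3/(mh)<\alpha/K$. Unit $j$ is rejected. ∎

### A.5 Proof of Proposition 3.3

**(i)** Let every unit be null, with $T=-(2m)^I$, $V=-T$ and $I$ uniform on $\{1,\dots,h\}$. Suppose the largest test index $I_j$ is attained only once. Then $T_j<\tau\le T_j/m$, so $\hat{\mathcal S}=\{j\}$. The atoms below $\tau$ are those with index at least $I_j$. Hence $p_j\to1/(h-I_j+1)$ as $n\to\infty$. As $h\to\infty$, the largest index is unique and this limit is below $\alpha$ with probability tending to one.

**(ii)** Fix $\varepsilon>0$ and put $h=\lfloor\varepsilon/\alpha\rfloor$. For $1\le c\le h$, use

- a null signal of intensity $\alpha$ at $(T,V)=(-2(h+1-c)m,\ c)$, and
- a non-null companion of intensity $1+\varepsilon$ at $(T,V)=(-2(h+1-c)-1,\ 0)$.

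Split the bulk equally between $(\pm(2h+2),\ h+1)$.

With probability $\alpha e^{-\alpha h}$, signal $c$ occurs once and no other signal occurs. Then $\tau\to-2(h+1-c)$ in probability and $K\sim\Lambda\sim m/2$. The selected companions are those of level at most $c$, and their number $M_c$ is Poisson with mean $(1+\varepsilon)c$.

The companions have p-value zero, the signal has p-value $\alpha c/\Lambda$, and the bulk has p-value one. If $M_c\ge c$, BH rejects exactly the signal and the selected companions. The quantity in (ii) is therefore at least

$$
\alpha e^{-\varepsilon}\sum_{c=1}^h\mathbb E\Big[\frac{\mathbb 1\{M_c\ge c\}}{1+M_c}\Big]=(1-o(1))\,\frac{e^{-\varepsilon}}{1+\varepsilon}\,\alpha\log(1/\alpha).
$$

Let $\varepsilon\downarrow0$. ∎

### A.6 Proof of Theorem 3.4

Part (ii) was proved in Section 4.2. For (i), choose $\lambda$ and an integer $J$ such that a Poisson variable with mean $\lambda$ lies in $[2,J]$ with probability at least $1-\varepsilon/3$.

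Choose $B_J,B_{J-1},\dots,B_1$ in this order, each large enough for two conditions to hold.

- A Poisson variable with mean $B_i$ lies in $[k,2B_i]$ with probability at least $1-\varepsilon/(3J)$.
- For $2\le i\le J$,
$$
\frac{\lambda}{B_{i-1}}<\min\Big\{\varphi(r):1\le r\le J+2\sum_{i'\ge i}B_{i'}\Big\}.\tag{18}
$$

Let every unit be null. Place an outlier atom of intensity $\lambda$ at $(T,V)=(-m,0)$. For $1\le i\le J$, place a site of intensity $B_i$ at $(-i-\frac12,1)$. Place the bulk at $(0,1)$.

In the Poisson limit, with probability at least $1-2\varepsilon/3$, the number $I$ of test outliers lies in $[2,J]$ and each site count lies in $[k,2B_i]$. On this event $\tau\to-I$, so the selected units are the outliers and those at sites $i\ge I$. Thus $E_k$ holds and $K\le J+2\sum_{i\ge I}B_i$.

For an outlier $j$ we have $\tau_j\to-I+1$, so its calibration set also contains site $I-1$. As $n\to\infty$,

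$$
p_j^{\rm adapt}\to\frac{\lambda}{\lambda+\sum_{i\ge I-1}B_i}<\frac\lambda{B_{I-1}}<\varphi(K),
$$

by (18). Taking $m$ and then $n$ sufficiently large completes the proof. ∎
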